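# Sharp bounds on extreme enstrophy in the Burgers equation with fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest value $\Phi^*$ of fractional enstrophy among periodic solutions of the Burgers equation with diffusion $(-\Delta)^\alpha$ whose initial fractional enstrophy is $\Phi_0$. We find the growth exponent of $\Phi^*$ for every $\alpha\in(0,1]$. It equals $3/2$ when $\alpha\ge\frac12$ and drops to $1$ when $\alpha<\frac12$. For $\alpha\neq\frac12$ the upper bounds come from auxiliary functions built from the $p$-variation of the solution. For $\alpha>\frac12$ we also show that $\Phi^*/\Phi_0^{3/2}$ converges as $\Phi_0\to\infty$, and we identify the limit through a variational problem for the strongest inviscid shock. With ordinary diffusion the limit is $1/(48\sqrt2)$, and all nearly optimal initial conditions approach a triangle wave. At $\alpha=\frac12$ the corresponding constant is $8/(3\pi^{3/2})$. We prove that it is a lower bound, and that it is an upper bound outside an initial time layer.

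## 1 Introduction

How far a nonlinear flow can amplify its own gradients is a basic question in fluid mechanics. For the Navier–Stokes equations it contains the regularity problem, and the Burgers equation has long served as a model on which estimates can be tested for sharpness [1, 2]. The usual test is to fix the initial enstrophy $\Phi_0$ and ask for the largest enstrophy $\Phi^*$ that can occur later.

With ordinary diffusion, the computations of Ayala and Protas [3] suggested that $\Phi^*$ grows like $\Phi_0^{3/2}$. Pelinovsky [4] confirmed this rate for a class of odd initial conditions, and Albritton and De Nitti [5] proved a general upper bound of the same order, up to a prefactor. For a sine wave, Tran and Dritschel [6] found numerically that the peak dissipation tends to that of the inviscid shock. To our knowledge, neither the optimal prefactor nor the limiting shape of optimal initial conditions has been found.

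Less is known with fractional diffusion $(-\Delta)^\alpha$. Yun and Protas [7] estimated the instantaneous growth rate of fractional enstrophy when $\alpha>\frac34$. Fantuzzi and Goluskin [8, Example 2.2] converted that estimate into an *auxiliary function*, meaning a functional that dominates the quantity of interest and never increases along trajectories. Their bound grows like $\Phi_0^{(6\alpha-3)/(4\alpha-3)}$, and they asked whether other auxiliary functions could improve it. Boritchev [9] proved viscosity-independent bounds on the dissipation for $\alpha>\frac12$, but his constants depend on the Lipschitz norm of the initial condition, which $\Phi_0$ does not control.

The exponent in [8] diverges as $\alpha$ decreases to $\frac34$, suggesting that weaker diffusion allows ever more extreme events. Here we ask how $\Phi^*$ really depends on $\alpha$. It turns out that nothing happens at $\frac34$. The exponent stays equal to $3/2$ down to and including $\alpha=\frac12$. It then *falls* to $1$, in exactly the range where smooth solutions can break down. The reason is that fractional enstrophy is proportional to the energy dissipation rate. When $\alpha\ge\frac12$ it must account for all the energy that a shock destroys, whereas for $\alpha<\frac12$ a true discontinuity forms and dissipates energy by itself. Making this precise at every instant, rather than on average over time, also gives the optimal prefactor for $\alpha>\frac12$.

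Section 2 states the main theorem. Section 3 constructs the auxiliary functions. Section 4 determines the prefactor and, for ordinary diffusion, the optimal trajectories. Section 5 lists what remains open. The appendices contain a norm equivalence and the upper bound for $\alpha=\frac12$.

## 2 Maximum fractional enstrophy

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\Lambda^\beta$ be the Fourier multiplier equal to $(2\pi|k|)^\beta$ for $k\ne0$ and to zero for $k=0$. We write $\|\cdot\|$ for the $L^2$ norm, $\langle f,g\rangle_\beta=\int\Lambda^\beta f\,\Lambda^\beta g\,dx$, and $|f|_\beta=\|\Lambda^\beta f\|$. For $0<\beta<1$, with $\delta_hf=f(\cdot+h)-f$,

$$
\Lambda^{2\beta}f=-c_\beta\int_{\mathbb R}\frac{\delta_hf+\delta_{-h}f}{|h|^{1+2\beta}}\,dh,\qquad
\langle f,g\rangle_\beta=c_\beta\int_{\mathbb T}\int_{\mathbb R}\frac{\delta_hf\,\delta_hg}{|h|^{1+2\beta}}\,dh\,dx, \tag{2.1}
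$$

where $c_\beta>0$. Consider mean-zero solutions on $\mathbb T$ of

$$
u_t+uu_x+\nu\Lambda^{2\alpha}u=0,\qquad u(0)=u_0, \tag{2.2}
$$

with $0<\alpha\le1$. The fractional enstrophy is $\Phi(u)=\frac12|u|_\alpha^2$. As in [8], we take $\nu=1$ and define

$$
\Phi^*=\sup\{\Phi(u(t)):\ t\ge0,\ \Phi(u_0)=\Phi_0\}. \tag{2.3}
$$

Unless stated otherwise, constants $C,c>0$ depend only on $\alpha$.

### 2.1 Exponents and prefactors

For $0<L\le1$, let $\mathcal C_L$ be the cone of Lipschitz functions on $\mathbb T$ that vanish outside $(0,L)$ and are concave on $[0,L]$. For $\frac12\le\alpha\le1$ define

$$
m_\alpha(L)=\inf\Big\{|\varphi|_{1-\alpha}^2:\ \varphi\in\mathcal C_L,\ \int\varphi\,dx=L\Big\},\qquad
m_\alpha=\sup_{0<L\le1}m_\alpha(L),\qquad K_\alpha=\frac{\sqrt2}{12}\,m_\alpha^{3/2}. \tag{2.4}
$$

A tent function of height 2 gives $m_\alpha(L)\le CL^{2\alpha-1}$. Every admissible $\varphi$ has $\|\varphi\|^2\ge L$, so $m_\alpha(L)\ge(2\pi)^{2-2\alpha}L(1-L)$. Hence $0<K_\alpha<\infty$.

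**Theorem 2.1.**

1. *If $\frac12<\alpha\le1$, then $\Phi^*\le\max\{\Phi_0,C\Phi_0^{3/2}\}$ and*
$$\lim_{\Phi_0\to\infty}\Phi^*/\Phi_0^{3/2}=K_\alpha .$$
2. *If $\alpha=\frac12$, then $\Phi^*\le C(\Phi_0+\Phi_0^{3/2})$ and $\liminf_{\Phi_0\to\infty}\Phi^*/\Phi_0^{3/2}\ge K_{1/2}$. If (2.3) is restricted to times $t\ge\tau\Phi_0^{-1/2}$ for any fixed $\tau>0$, then the limit superior of this ratio is at most $K_{1/2}$.*
3. *If $0<\alpha<\frac12$, then $\Phi_0\le\Phi^*\le C\Phi_0$.*

The constant is explicit at both ends of its range.

**Example 2.1.** For $\alpha=1$, trapezoids approximating the indicator of $(0,L)$ show that the lower bound $m_1(L)\ge L(1-L)$ is an equality. Thus $m_1=\frac14$ and

$$K_1=\frac1{48\sqrt2}\approx0.01473 .$$

For comparison, the peak dissipation of the sine wave in [6] corresponds to the prefactor $1/(3\pi^3)\approx0.01075$. ◁

**Example 2.2.** Let $\alpha=\frac12$. Regard an admissible $\varphi$ as a function on $\mathbb R$ supported in $[0,L]$, and let $|\varphi|_{\mathbb R}$ be its $\dot H^{1/2}(\mathbb R)$ seminorm. Periodizing the kernel gives

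$$|\varphi|_{1/2}^2=|\varphi|_{\mathbb R}^2-\frac1\pi\sum_{k\ne0}\iint\frac{\varphi(x)\varphi(y)}{(x-y-k)^2}\,dx\,dy .$$

The sum is nonnegative, and it is at most $CL^2$ when $L\le\frac12$.

On the line, the semicircle $g(y)=[y(L-y)]_+^{1/2}$ satisfies $\Lambda g=1$ in $(0,L)$, so $|g|^2_{\mathbb R}=\int g=\pi L^2/8$. Therefore $L=\int\varphi\Lambda g\le|\varphi|_{\mathbb R}|g|_{\mathbb R}$, that is, $|\varphi|^2_{\mathbb R}\ge8/\pi$. Equality is approached by multiples of the concave functions $\min\{g,ny,n(L-y)\}$ on $[0,L]$, which converge to $g$ in $W^{1,3/2}$ and hence in $H^{1/2}$.

Thus $m_{1/2}(L)\le8/\pi$, with equality in the limit $L\to0$, and $K_{1/2}=8/(3\pi^{3/2})$. ◁

### 2.2 Standard facts and rescaling

We use the following known results.

**(F1)** For $\alpha\ge\frac12$, smooth initial conditions give global smooth solutions [10]. For $\alpha<\frac12$ we use entropy solutions. For smooth $u_0$ these are the $L^1$ limits, as $\varepsilon\to0$, of the smooth solutions obtained by adding $\varepsilon u_{xx}$ to the right side of (2.2) [11, 12]. All these evolutions contract $L^1$ distances and so extend to $u_0\in L^1$. Since $\Phi$ is lower semicontinuous on $L^1$, smooth $u_0$ suffice in (2.3).

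**(F2)** Smooth solutions satisfy $\frac{d}{dt}\frac12\|u\|^2=-\nu|u|_\alpha^2$. The maximum principle gives Oleinik's inequality $u_x\le1/t$. Consequently $\max u-\min u\le1/t$ and $\int|u_x|\,dx\le2/t$.

**(F3)** If $\nu\to0$ and the initial conditions converge in $L^1$ to $u_0$, then solutions converge in $C([0,T];L^1)$ to the entropy solution $\bar u$ of the inviscid equation. For fixed smooth data see [11, 13]; the general case follows by contraction.

**(F4)** The Lax–Oleinik formula [14] describes $\bar u$ as follows. Let $G_t(y)=\int_0^yu_0+y^2/(2t)$, and let $a\le b$ be the smallest and largest minimizers of $G_t(y)-xy/t$. Then $\bar u(t,x-)=(x-a)/t$ and $\bar u(t,x+)=(x-b)/t$. The shocks in one period thus have strengths $J_i(t)=(b_i-a_i)/t$, and the arcs $(a_i,b_i)$ are disjoint in $\mathbb T$. For $0<t_1<t_2$,

$$
\tfrac12\|\bar u(t_1)\|^2-\tfrac12\|\bar u(t_2)\|^2=\int_{t_1}^{t_2}\frac1{12}\sum_iJ_i(t)^3\,dt. \tag{2.5}
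$$

Large $\Phi_0$ is equivalent to small viscosity. If $A=(2\Phi_0)^{1/2}$, then $A^{-1}u(t/A,x)$ solves (2.2) with $\nu=1/A$, and its initial condition satisfies $|u_0|_\alpha=1$. We call such solutions *normalized*. In terms of the dissipation $D(t)=\nu|u(t)|_\alpha^2$,

$$
\Phi^*/\Phi_0^{3/2}=\sqrt2\,\sup D(t), \tag{2.6}
$$

where the supremum is over $t\ge0$ and all smooth normalized solutions with $\nu=(2\Phi_0)^{-1/2}$.

## 3 Auxiliary functions from the $p$-variation

The auxiliary function of [8] combines $\Phi$ with the energy. We replace the energy by the seminorm

$$\operatorname{Var}_p(f)=\sup\Big(\sum_{i=1}^N|f(x_{i+1})-f(x_i)|^p\Big)^{1/p},$$

where the supremum is over all $N$ and all $x_1\le\dots\le x_N\le x_{N+1}=x_1+1$. The resulting functionals are nondifferentiable, as allowed in [8, Section 2.3.2], but their monotonicity can be checked without knowing any trajectory. The inviscid counterpart of the next lemma is in [15].

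**Lemma 3.1.** *Let $p>1$. Then $\operatorname{Var}_p(u(t))$ is nonincreasing along smooth solutions of $u_t+uu_x+\nu\Lambda^{2\alpha}u=\varepsilon u_{xx}$, for any $\nu,\varepsilon\ge0$.*

*Proof.* Fix $N$, and let $F(t)$ be the maximum of $\sum_i|u(t,x_{i+1})-u(t,x_i)|^p$ over ordered $N$-tuples. The sum is a convex $C^1$ function of the values $u(t,x_i)$. Let $g_i$ be its partial derivatives at a maximizing tuple. The function $F$ is locally Lipschitz, and $F'=\sum_ig_iu_t(t,x_i)$ wherever $F'$ exists.

The points $x_i+\theta u(t,x_i)$ remain ordered for small $|\theta|$, so maximality gives $\sum_ig_i(uu_x)(t,x_i)=0$. The points $x_i+h$ are ordered for every $h$, so maximality and convexity give $\sum_ig_i\,\delta_hu(t,x_i)\le0$. It follows that $\sum_ig_iu_{xx}(t,x_i)\le0$ and, by (2.1), that $\sum_ig_i\Lambda^{2\alpha}u(t,x_i)\ge0$. Hence $F'\le0$. Taking the supremum over $N$ finishes the proof. ∎

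### 3.1 Subcritical diffusion

We first note that, for smooth periodic $b$ and $f$ and all $\alpha\in(0,1]$,

$$
\Big|\int bf_x\Lambda^{2\alpha}f\,dx\Big|\le5\|b'\|_\infty\Phi(f). \tag{3.1}
$$

Indeed, if $X_\theta$ is the flow of $b$, a change of variables in (2.1), or in $\int f_x^2$ when $\alpha=1$, gives $\Phi(f\circ X_\theta)\le e^{5|\theta|\|b'\|_\infty}\Phi(f)$. Differentiating at $\theta=0$ gives (3.1).

Along solutions, $\frac{d}{dt}\Phi=R(u):=-\nu|u|_{2\alpha}^2-\int uu_x\Lambda^{2\alpha}u\,dx$.

**Lemma 3.2.** *Let $\frac12<\alpha\le1$, and let $u$ and $b$ be smooth periodic functions. Then $\operatorname{Var}_2(u)\le C|u|_\alpha$. Moreover, if $R(u)\ge0$, then*

$$
\nu\Phi(u)\le C\operatorname{Var}_2(u)^2\Big(\|u-b\|_\infty+\nu^{\frac1{2\alpha}}\|b'\|_\infty^{1-\frac1{2\alpha}}\Big). \tag{3.2}
$$

*Proof.* The inequality $(y-z)^2\le2\big|y|y|-z|z|\big|$ gives $\operatorname{Var}_2(f)^2\le4\|f\|\,\|f'\|$. Let $u_j$ be the part of $u$ with frequencies $2^j\le|k|<2^{j+1}$. Then $\operatorname{Var}_2(u)\le C\sum_j2^{j/2}\|u_j\|\le C|u|_\alpha$.

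For (3.2), put $Q=\operatorname{Var}_2(u)$, which we may assume is positive. Summing over the grids $x+\mathbb Z/n$ and averaging in $x$ gives $\|\delta_{1/n}u\|^2\le Q^2/n$. Taking $n=2^{j+2}$ and using Parseval's identity gives $\|u_j\|^2\le2^{-j}Q^2$.

Define $N>0$ by $|u|_{2\alpha}^2=Q^2N^{4\alpha-1}$. Splitting the Fourier series at $|k|=N$ shows that $|u|_\beta^2\le CQ^2N^{2\beta-1}$ for both $\beta=\alpha$ and $\beta=1$, since these lie in $(\frac12,2\alpha)$. Now write the advecting velocity as $(u-b)+b$ and use (3.1):

$$R(u)\le Q^2N^{2\alpha}\big(-\nu N^{2\alpha-1}+C\|u-b\|_\infty+C\|b'\|_\infty/N\big).$$

If $R(u)\ge0$, then either $\nu N^{2\alpha-1}\le C\|u-b\|_\infty$ or $\nu N^{2\alpha}\le C\|b'\|_\infty$. In both cases (3.2) follows from $\Phi(u)\le CQ^2N^{2\alpha-1}$. ∎

Take $\nu=1$ and $b=0$. Mean-zero functions satisfy $\|u\|_\infty\le\operatorname{Var}_2(u)$, so there is a constant $C_0$ such that $\Phi$ decreases whenever $\Phi(u)>C_0\operatorname{Var}_2(u)^3$. By Lemma 3.1,

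$$
V(u)=\max\big\{\Phi(u),\,C_0\operatorname{Var}_2(u)^3\big\} \tag{3.3}
$$

is therefore an auxiliary function. It gives $\Phi^*\le\max\{\Phi_0,C\Phi_0^{3/2}\}$, which is the first claim of Theorem 2.1(1).

### 3.2 Supercritical diffusion

When $\alpha<\frac12$ we make no use of the smoothing effect of diffusion. Instead we interpolate between $L^1$ contraction and Lemma 3.1, in the manner of Tartar's nonlinear interpolation [16]. Invariant domains between $L^1$ and $BV$ were studied in a related way in [17].

For $0<\beta<\frac12$, set $p=1+\frac1{2\beta}>2$ and

$$
E_\lambda(f)=\inf_{g\in C^\infty(\mathbb T)}\big\{\|f-g\|_{L^1}+\lambda^{1-p}\operatorname{Var}_p(g)^p\big\},\qquad V_\beta(f)=\int_0^\infty E_\lambda(f)\,d\lambda. \tag{3.4}
$$

The following lemma is proved in Appendix A.

**Lemma 3.3.** *There is a constant $C$, depending only on $\beta$, such that $C^{-1}|f|_\beta^2\le V_\beta(f)\le C|f|_\beta^2$ for all mean-zero $f\in L^1$.*

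Let $S_t^\varepsilon$ be the solution map of the equation in Lemma 3.1 with $\varepsilon>0$. Using $S^\varepsilon_tg$ as a competitor in (3.4) gives $E_\lambda(S_t^\varepsilon f)\le E_\lambda(f)$. Since $E_\lambda$ is 1-Lipschitz on $L^1$, this inequality survives the limit $\varepsilon\to0$. Hence $V_\beta$ is nonincreasing along solutions of (2.2), and

$$|u(t)|_\beta\le C|u_0|_\beta\qquad\text{for }0<\beta<\tfrac12,$$

with $C$ independent of $t$, $\alpha$ and $\nu\ge0$. The choice $\beta=\alpha$ proves Theorem 2.1(3).

## 4 The optimal prefactor

Throughout this section $\frac12\le\alpha\le1$. We first maximize the inviscid dissipation rate in (2.5). We then show that viscous solutions cannot overshoot this rate, even momentarily.

### 4.1 Strongest inviscid shocks

**Proposition 4.1.**

1. *Every mean-zero $u_0\in H^\alpha$ satisfies $\sum_iJ_i(t)^2\le m_\alpha|u_0|_\alpha^2$ for all $t>0$.*
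2. *If $m_\alpha(L)>0$, there is a mean-zero $u_0$ with $|u_0|_\alpha=1$ such that $\bar u(t)$ has a shock of strength at least $L/t$ for every $t\ge t_L:=L/m_\alpha(L)^{1/2}$.*

*Proof.* (1) Consider a shock at $x_i$, and let $L_i=b_i-a_i=tJ_i$. Let $\varphi_i$ be the translate to $(a_i,b_i)$ of a function in $\mathcal C_{L_i}$ with integral $L_i$. The function $W(y)=G_t(y)-x_iy/t$ is minimal at both $a_i$ and $b_i$, and $\varphi_i'$ is nonincreasing between these points. Integration by parts gives

$$0\le-\int_{(a_i,b_i)}\big[W-W(a_i)\big]\,d\varphi_i'=\int_{a_i}^{b_i}W'\varphi_i'\,dy=\int u_0\varphi_i'\,dy-J_i .$$

The $\varphi_i$ are nonnegative and $\varphi_i\varphi_j=0$ for $i\ne j$, so $\langle\varphi_i,\varphi_j\rangle_{1-\alpha}\le0$. For $\alpha<1$ this follows from (2.1), and for $\alpha=1$ the inner product equals $-L_iL_j$. For any finite set of shocks we conclude that

$$\sum J_i^2\le\int u_0\Big(\sum J_i\varphi_i\Big)'dy\le|u_0|_\alpha\Big(\sum J_i^2|\varphi_i|_{1-\alpha}^2\Big)^{1/2}.$$

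Minimizing over each $\varphi_i$ proves the claim.

(2) Write $m=m_\alpha(L)$. In the Hilbert space $H^{1-\alpha}$ modulo constants, let $\psi$ be the element of least norm in the closure of the convex set in (2.4). Then $|\psi|_{1-\alpha}^2=m$, and $\langle\psi,\varphi\rangle_{1-\alpha}\ge(m/L)\int\varphi$ for all $\varphi\in\mathcal C_L$.

Define the mean-zero function $u_0$ by $u_0'=-m^{-1/2}\Lambda^{2-2\alpha}\psi$. Then $|u_0|_\alpha=1$ and $\int u_0\varphi'\ge t_L^{-1}\int\varphi$. For $t\ge t_L$ it follows that $\int_0^LG_t'\varphi'\ge0$ for all $\varphi\in\mathcal C_L$. Taking $\varphi$ to be a tent function with arbitrary apex shows that $G_t$ lies on or above its chord over $[0,L]$.

The convex envelope of $G_t$ is then affine on $[0,L]$. To see this, suppose first that it touches $G_t$ in $(0,L)$. At the touching point it lies on or above its own chord, so it is affine by convexity. If it does not touch $G_t$ in $(0,L)$, it is affine there by the definition of the envelope.

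Call the slope of this affine piece $x/t$. The endpoints $a\le0$ and $b\ge L$ of the maximal interval on which the envelope has this slope both minimize $G_t(y)-xy/t$. By (F4), the shock at $x$ has strength at least $L/t$. ∎

### 4.2 Instantaneous dissipation

The energy identity relates viscous and inviscid dissipation only after integration in time. It does not exclude short bursts, for instance when shocks merge. The next result does.

**Proposition 4.2.** *Let $u^n$ be smooth normalized solutions with viscosities $\nu_n\to0$ and dissipation $D_n$. Suppose that $u^n(0)\to u_0$ in $L^2$ and $t_n\to t_*\in(0,\infty]$. Then*

$$\limsup_{n\to\infty}D_n(t_n)\le\frac1{12}\sum_iJ_i(t_*)^3,$$

*where the right side is zero if $t_*=\infty$.*

The proof writes the viscous stress as a variance along backward stochastic characteristics. Related representations of dissipation for ordinary diffusion appear in [18].

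For a given smooth solution $u$, let $P_{s,t}$ be the solution operator of the linear equation

$$
\mathcal Az:=z_t+uz_x+\nu\Lambda^{2\alpha}z=0. \tag{4.1}
$$

It preserves positivity and constants. Let $\psi_x(y)=1-\cos2\pi(y-x)$, which is at least $8\operatorname{dist}(x,y)^2$. Since $\psi_x(x)=0$, the maximum principle applied to $P_{s,t}\psi_x-\psi_x$ gives

$$
(P_{s,t}\psi_x)(x)\le C(t-s)\big(\nu+\|u(s)\|_\infty\big). \tag{4.2}
$$

Define the mean-zero stress $\sigma$ by $\sigma_x=\nu\Lambda^{2\alpha}u$, so that $D=-\int\sigma u_x\,dx$. The flux $q=\frac12u^2+\sigma$ satisfies $u_t=-q_x$, and therefore $q_t=-uq_x-\nu\Lambda^{2\alpha}q$. Thus both $u$ and $q$ solve (4.1). With $P=P_{s,t}$, we obtain

$$
\sigma(t)=\tfrac12\big[P(u(s)^2)-(Pu(s))^2\big]+P\sigma(s). \tag{4.3}
$$

*Proof of Proposition 4.2.* We drop the index $n$ until the last step, and we let constants depend on a positive lower bound for $t=t_n$. Put $\eta=\nu^{1/8}$. For large $n$, (F2) bounds $|u|$, $(u_x)_+$ and $\int|u_x|$ by $C$ on $[t-2\eta,t]$. Since $\|u(0)\|\le1$, the energy identity provides a time $s\in[t-2\eta,t-\eta]$ at which $|u(s)|_\alpha^2\le(\nu\eta)^{-1}$.

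*Step 1: the last term in (4.3) is small.* We use Nash's argument [19]. Let $\rho$ solve the adjoint of (4.1) backward from a smooth probability density at time $t$, and let $\theta$ denote backward time. Then $\rho$ remains a probability density, and

$$\frac{d}{d\theta}\|\rho\|^2=\int u_x\rho^2\,dx-2\nu|\rho|_\alpha^2 .$$

The quantity $Y=\|\rho\|^2-1$ satisfies $Y\le2N+(2\pi N)^{-2\alpha}|\rho|_\alpha^2$ for all $N>0$, because $|\hat\rho_k|\le1$. Choosing $N=Y/4$ gives

$$Y'\le C(1+Y)-c\nu Y^{1+2\alpha}.$$

A large multiple of $(\nu\theta)^{-1/(2\alpha)}$ is a supersolution of this inequality on $(0,2\eta]$. By duality, $\|Pf\|_\infty\le C(\nu\eta)^{-1/(4\alpha)}\|f\|$.

Interpolating between $\|u(s)\|\le1$ and $|u(s)|_\alpha$ gives $\|\sigma(s)\|=\nu|u(s)|_{2\alpha-1}\le\nu(\nu\eta)^{-1+1/(2\alpha)}$. Hence

$$\|P\sigma(s)\|_\infty\le C\eta^{-1}(\nu\eta)^{1/(4\alpha)}\le C\nu^{1/8}.$$

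*Step 2: the variance is controlled by the local range.* Partition $\mathbb T$ into finitely many closed intervals $I_j$. Let $u_j^-$ and $u_j^+$ be the minimum and maximum of $u(s)$ within distance $\kappa=\nu^{1/32}$ of $I_j$, and put $O_j=u_j^+-u_j^-$. For $x\in I_j$ and all $y$,

$$\big(u_j^+-u(s,y)\big)\big(u(s,y)-u_j^-\big)\ge-C\kappa^{-2}\psi_x(y).$$

Apply $P$, evaluate at $x$, and use (4.2). This gives a local form of the Bhatia–Davis inequality [20]:

$$0\le P(u(s)^2)-u(t)^2\le\big(u_j^+-u(t)\big)\big(u(t)-u_j^-\big)+C\nu^{1/16}\quad\text{on }I_j .$$

Let $f_j(v)=\frac12[(u_j^+-v)(v-u_j^-)]_+$ and $\epsilon=C\nu^{1/16}$. By (4.3) and Step 1, we have $-\epsilon\le\sigma\le f_j(u)+\epsilon$ on $I_j$ at time $t$. Therefore

$$-\sigma u_x\le-f_j(u)u_x+f_j(u)(u_x)_++\epsilon|u_x|\quad\text{on }I_j .$$

The first term on the right is an exact derivative, and its integral over $I_j$ is at most $\int_{\mathbb R}f_j=O_j^3/12$. Summing over $j$ gives

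$$
D(t)\le\frac1{12}\sum_jO_j^3+C\sum_j|I_j|\,O_j^2+C\nu^{1/16}. \tag{4.4}
$$

*Step 3: passage to the limit.* If $t_*=\infty$, use a single interval. Then $O_1\le1/s\to0$, and the claim follows.

Otherwise $u^n(s_n)\to\bar u(t_*)$ in $L^1$ by (F3). The functions $u^n(s_n,x)-Cx$ are nonincreasing in $x$. Hence, whenever $y_n\to y$, all limit points of $u^n(s_n,y_n)$ lie between $\bar u(t_*,y+)$ and $\bar u(t_*,y-)$. Fix a partition whose endpoints are continuity points of $\bar u(t_*)$. Then $\limsup_nO_j$ is at most the oscillation of $\bar u(t_*)$ on $I_j$.

Finally, let the mesh tend to zero. Because $\bar u(t_*)$ has bounded variation, the sum of its cubed oscillations tends to $\sum_iJ_i(t_*)^3$, and the second sum in (4.4) tends to zero. ∎

### 4.3 Proof of the asymptotic statements in Theorem 2.1

By (2.6), we must compare $\sup D$ with $m_\alpha^{3/2}/12$ as $\nu\to0$.

*Lower bound.* Take $u_0$ from Proposition 4.1(2), and approximate it in $H^\alpha$ by smooth normalized initial conditions, along any sequence $\nu_n\to0$. By (F2) and (F3), the solutions converge in $L^2$ at each positive time. The energy identities then give, for every $\delta>0$,

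$$\lim_{n\to\infty}\frac1\delta\int_{t_L}^{t_L+\delta}D_n\,dt\ge\frac1{12}\Big(\frac L{t_L+\delta}\Big)^3 .$$

Letting $\delta\to0$ and maximizing over $L$ shows that $\liminf_{\nu\to0}\sup D\ge m_\alpha^{3/2}/12$.

*Upper bound for $t\ge\tau$.* Consider any normalized solutions with $\nu_n\to0$ and any times $t_n\ge\tau>0$. Along a subsequence the hypotheses of Proposition 4.2 hold, with $|u_0|_\alpha\le1$. Proposition 4.1(1) then gives

$$\limsup D_n(t_n)\le\frac1{12}\Big(\sum_iJ_i^2\Big)^{3/2}\le\frac{m_\alpha^{3/2}}{12}.$$

Together with Appendix B, these two bounds prove Theorem 2.1(2).

*Upper bound for $t\le\tau$ when $\alpha>\frac12$.* Let $\tau,\nu\le1$ and $\gamma=(2\alpha-1)/4$. Sobolev embedding gives $\|u_0\|_\infty\le C$ and $|u_0(y)-u_0(x)|\le C\psi_x(y)^\gamma$. Since $u(t)=P_{0,t}u_0$, Jensen's inequality and (4.2) give $\|u(t)-u_0\|_\infty\le Ct^\gamma$.

Let $b$ be a mollification of $u_0$ at scale $\tau^{1/2}$. Then $\|u(t)-b\|_\infty\le C\tau^\gamma$ for $t\le\tau$, and $\|b'\|_\infty\le C\tau^{-1/2}$. Lemmas 3.1 and 3.2 give $\operatorname{Var}_2(u(t))\le C$, and (3.2) applies at any time when $D$ is not decreasing. Since $D(0)=\nu$,

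$$
\sup_{t\le\tau}D(t)\le\nu+C\tau^\gamma+C\nu^{\frac1{2\alpha}}\tau^{-1/2}. \tag{4.5}
$$

Letting first $\nu\to0$ and then $\tau\to0$ shows that early times do not contribute. This completes the proof of Theorem 2.1(1). ∎

### 4.4 Optimal trajectories for ordinary diffusion

The cases of equality in the argument above identify the extreme events themselves.

**Theorem 4.1.** *Let $\alpha=\nu=1$. Suppose that smooth mean-zero solutions $u^n$ and times $T_n$ satisfy $\Phi_n:=\Phi(u^n(0))\to\infty$ and $\Phi(u^n(T_n))/\Phi_n^{3/2}\to K_1$. Then $(2\Phi_n)^{1/2}T_n\to1$. After suitable translations, $(2\Phi_n)^{-1/2}u^n(0)$ converges in $H^1$ to the triangle wave equal to $|x|-\frac14$ on $[-\frac12,\frac12]$.*

*Proof.* After normalization, $D_n(t_n)\to\frac1{96}$ with $t_n=(2\Phi_n)^{1/2}T_n$. Any subsequence has a further subsequence along which the initial conditions converge weakly in $H^1$ to some $u_0$ and $t_n\to t_*\in[0,\infty]$. Estimate (4.5) excludes $t_*=0$, and Proposition 4.2 excludes $t_*=\infty$.

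Propositions 4.1 and 4.2 give $\sum J_i^3\ge\frac18$ and $\sum J_i^2\le\frac14\|u_0'\|^2\le\frac14$ at time $t_*$. So there is exactly one shock, its strength is $J=\frac12$, and $\|u_0'\|=1$. In particular, the convergence in $H^1$ is strong.

Since $u_0$ is continuous, the minimizers $a,b$ in (F4) are critical points, which gives $J=u_0(a)-u_0(b)$. Therefore

$$1=2J\le\int|u_0'|\,dx\le\|u_0'\|=1 .$$

Equality forces $u_0'=-1$ on $(a,b)$ and $u_0'=1$ on the rest of $\mathbb T$. Hence $b-a=\frac12$ and $t_*=(b-a)/J=1$. ∎

## 5 Conclusions

The growth exponent of the maximum fractional enstrophy takes only two values, $3/2$ for $\alpha\ge\frac12$ and $1$ for $\alpha<\frac12$. For $\alpha\neq\frac12$, auxiliary functions built from the $p$-variation give the correct exponent. This shows that the bound in [8] can be improved to the optimal order within the same framework, provided nondifferentiable functions are allowed. For $\alpha>\frac12$ the optimal prefactor is set by a single inviscid shock.

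One case is incomplete. At $\alpha=\frac12$ we have not proved that $\Phi^*/\Phi_0^{3/2}$ converges to $8/(3\pi^{3/2})$. The seminorm is then invariant under dilation, so (4.5) is unavailable, and for times much shorter than $\Phi_0^{-1/2}$ our upper bound has an unspecified constant. We also do not know a closed form for $K_\alpha$ when $\frac12<\alpha<1$, or an explicit auxiliary function that attains it.

## Appendix A. Proof of Lemma 3.3

The argument adapts weak-type estimates for $BV$ to the $p$-variation. The covering step follows Brezis, Van Schaftingen and Yung [21], and the grouping of Haar coefficients is in the spirit of [22]. Constants depend on $\beta$, and we repeatedly use $2\beta p=1+2\beta$.

*Lower bound on $V_\beta$.* On $\mathbb T\times(0,\frac12)$ let $d\mu=h^{2\beta-1}dx\,dh$, and let $M_\lambda(f)=\mu\{|\delta_hf(x)|>\lambda h^{2\beta}\}$. By (2.1), periodicity and the layer-cake formula,

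$$|f|_\beta^2\le C\int\Big(\frac{\delta_hf}{h^{2\beta}}\Big)^2d\mu=2C\int_0^\infty\lambda M_\lambda(f)\,d\lambda .$$

If $|\delta_hf(x)|>\lambda h^{2\beta}$, then one of $|f(x)|$ and $|f(x+h)|$ exceeds $\lambda h^{2\beta}/2$. Integrating this condition gives $M_\lambda(f)\le C\|f\|_{L^1}/\lambda$.

For smooth $g$, apply Vitali's lemma to the arcs $[x,x+h]$ with $|\delta_hg(x)|>\lambda h^{2\beta}$. It selects disjoint arcs, of lengths $\ell_i$, such that every arc in the family meets a selected arc at least half as long. Hence

$$M_\lambda(g)\le C\sum_i\ell_i^{1+2\beta}=C\sum_i(\ell_i^{2\beta})^p\le C\lambda^{-p}\operatorname{Var}_p(g)^p .$$

Since $M_\lambda(f)\le M_{\lambda/2}(f-g)+M_{\lambda/2}(g)$, we obtain $\lambda M_\lambda(f)\le CE_\lambda(f)$. Integration in $\lambda$ gives $|f|^2_\beta\le CV_\beta(f)$.

*Upper bound on $V_\beta$.* Expand $f=\sum_Id_Ih_I$, where $I$ ranges over half-open dyadic subintervals of $[0,1)$ and $h_I=\pm1$ on the two halves of $I$. Summing the inequalities $d_I^2\le|I|^{-2}\iint_{I\times I}|f(x)-f(y)|^2$ with weights $|I|^{1-2\beta}$ gives $\sum_Id_I^2|I|^{1-2\beta}\le C|f|_\beta^2$. For $k\in\mathbb Z$ define

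$$\mathcal F_k=\{I:\ 2^{k-1}<|d_I|\,|I|^{-2\beta}\le2^k\},\qquad n_k=\sum_{I\in\mathcal F_k}|I|^{1+2\beta},\qquad f_k=\sum_{I\in\mathcal F_k}d_Ih_I .$$

Then $\sum_k4^kn_k\le C|f|_\beta^2$, $\|f_k\|_{L^1}\le2^kn_k$, and $\|f_k\|_\infty\le C2^k$.

We claim that $\operatorname{Var}_p(f_k)\le C2^kn_k^{1/p}$. If functions $g_i$ vanish outside disjoint sets, then each increment of their sum involves at most two of them, so

$$
\operatorname{Var}_p\Big(\sum g_i\Big)^p\le2^{p-1}\sum\operatorname{Var}_p(g_i)^p. \tag{A.1}
$$

Let $Q$ be a maximal interval of $\mathcal F_k$. There are at most $2^n$ terms of $f_k$ with $I\subseteq Q$ and $|I|=2^{-n}|Q|$. By (A.1), their sum has $p$-variation at most $C2^{n/p}\,2^k(2^{-n}|Q|)^{2\beta}$. This is summable in $n$ because $1/p<2\beta$, so the part of $f_k$ inside $Q$ has $p$-variation at most $C2^k|Q|^{2\beta}$. Applying (A.1) to the maximal intervals proves the claim.

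For $2^j\le\lambda<2^{j+1}$, use mollifications of $\sum_{k\le j}f_k$ as competitors in (3.4). Mollification does not increase $\operatorname{Var}_p$, so

$$V_\beta(f)\le\sum_j\sum_{k>j}2^{j+k}n_k+C\sum_j\Big(\sum_{k\le j}2^{-(j-k)(1-2/p)}(4^kn_k)^{1/p}\Big)^p .$$

Both terms are at most $C\sum_k4^kn_k$. For the second this follows from Young's convolution inequality, since $p>2$. ∎

## Appendix B. The upper bound for critical diffusion

Let $\alpha=\frac12$. By (2.6), the bound $\Phi^*\le C(\Phi_0+\Phi_0^{3/2})$ follows if smooth normalized solutions satisfy $D(t)\le C(1+\nu)$.

Dilating $t$ and $x$ by the same factor preserves (2.2), the seminorm $|\cdot|_{1/2}$ and $D$. It is therefore enough to bound $D(1)$ on a circle of arbitrary length $\ell$, with constants independent of $\ell$ and $\nu$. We subtract a smooth large-scale solution and estimate the remainder by an adjoint argument of the kind used in [23].

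*Step 1: removing large scales.* Let $v$ solve (2.2) starting from the part $v_0$ of $u_0$ with angular frequencies $|\xi|\le\frac12$. There are at most $\ell/(2\pi)$ nonzero such frequencies, so the Cauchy–Schwarz inequality gives $\|v_0'\|_\infty\le\frac12$ and $\|v_0''\|_\infty\le\frac14$. On the time interval $[0,1]$, the maximum principle gives $|v_x|\le1$ and then $|v_{xx}|\le C$. Estimate (3.1) gives $|v|_{1/2}\le C$.

The remainder $r=u-v$ has $\|r(0)\|^2\le2$ and solves

$$r_t+(vr)_x+q_x=0,\qquad\text{where now }\ q=\tfrac12r^2+\nu\partial_x^{-1}\Lambda r .$$

Its energy identity is $\frac{d}{dt}\|r\|^2+2\nu|r|_{1/2}^2=-\int v_xr^2$, so

$$
\sup_{[0,1]}\|r\|^2+\nu\int_0^1|r|_{1/2}^2\,ds\le C. \tag{B.1}
$$

Also $r_x\le3$ on $[\frac12,1]$ by Oleinik's inequality. Differentiating $q$ in time gives, with $\mathcal A$ as in (4.1),

$$\mathcal Aq=-v_xr^2-\nu Br,\qquad Br:=\Lambda(vr)-v\Lambda r .$$

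Calderón's commutator theorem [24] states that $\|\Lambda(bf)-b\Lambda f\|\le C\|b'\|_\infty\|f\|$, and by scaling the constant does not depend on $\ell$. Applying it with $b=v$ and $b=v_x$ shows that $B$ is bounded on $L^2$ and on $H^1$. By interpolation,

$$
|Br|_{1/2}\le C\big(\|r\|+|r|_{1/2}\big). \tag{B.2}
$$

*Step 2: the adjoint problem.* Let $g$ solve $g_s+ug_x-\nu\Lambda g=0$ backward on $[\frac12,1]$, with $g(1)=r(1)$. Then $g_x$ solves the adjoint of (4.1), so

$$
\frac{d}{ds}\int qg_x\,dx=\int g_x\,\mathcal Aq\,dx. \tag{B.3}
$$

Since $u_x\le2$ on this interval, the maximum principle for $g_x$ gives $g_x\le3e$.

To bound $g$ we use the weight $\omega=1-(s-\frac14)u_x$. It satisfies $\omega\ge\frac14$ by Oleinik's inequality, and it solves $\omega_s+(u\omega)_x+\nu\Lambda\omega=0$. By (2.1), $2g\Lambda g-\Lambda(g^2)\ge0$ pointwise, so

$$\frac{d}{ds}\int g^2\omega\,dx=\nu\int\big[2g\Lambda g-\Lambda(g^2)\big]\omega\,dx\ge\frac\nu2|g|_{1/2}^2 .$$

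At $s=1$ we have $\int g^2\omega=\int r^2(1-\frac34v_x)\le C$, because $\int r^2r_x=0$. Therefore

$$
\sup_{[1/2,1]}\|g\|^2+\nu\int_{1/2}^1|g|_{1/2}^2\,ds\le C. \tag{B.4}
$$

*Step 3: the cubic term.* Let $\Xi=(r+g)^3+r^3+g^3$, viewed as a function of $r$ and $g$. Its partial derivatives satisfy $\Xi_r\ge0$ and $\Xi_g\ge\frac32r^2$. Since $\int\partial_x\Xi\,dx=0$,

$$\int\big[\Xi_r(3e-r_x)+\Xi_g(3e-g_x)\big]dx=3e\int(\Xi_r+\Xi_g)\,dx\le C\big(\|r\|^2+\|g\|^2\big).$$

Both terms on the left are nonnegative, and $|g_x|\le3e+(3e-g_x)$. With (B.1) and (B.4), this gives

$$
\int r^2|g_x|\,dx\le C\qquad\text{for all }s\in[\tfrac12,1]. \tag{B.5}
$$

*Step 4: conclusion.* At $s=1$ we have $-\int qg_x=-\int qr_x=\nu|r(1)|_{1/2}^2$. Integrate (B.3) from $s$ to $1$, and use (B.2), (B.5) and the inequality $|\int g_xf|\le|g|_{1/2}|f|_{1/2}$. This gives

$$\nu|r(1)|_{1/2}^2\le C+\nu|r(s)|_{1/2}|g(s)|_{1/2}+C\nu\int_{1/2}^1|g|_{1/2}\big(\|r\|+|r|_{1/2}\big)ds' .$$

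Averaging over $s\in[\frac12,1]$ and applying (B.1) and (B.4) yields $\nu|r(1)|_{1/2}^2\le C(1+\nu)$. Since $|v(1)|_{1/2}\le C$, we conclude that $D(1)\le C(1+\nu)$. ∎
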